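# A Sharp Moderate-Deviation Threshold for Polyak–Ruppert Averaged SA-Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** SA-Adam is a version of Adam with step size $\eta_t\asymp t^{-\alpha}$ and momentum gain $\rho_t\asymp t^{-\gamma}$, where $1/2<\alpha<\gamma<1$. An and Huo gave a conditional theorem that its average has the same Gaussian limit as averaged stochastic gradient descent (SGD). How far into the tails does the agreement extend? We answer this for smooth, strongly convex objectives and bounded noise that is nondegenerate at the minimizer. Put $\tau_n=\rho_n/\eta_n$. If the third derivative is nonzero along a non-resonant mode, the error exceeds $\delta$ with probability at least $e^{-Cn\tau_n\delta}$ for $\tau_n\le\delta\le\delta_0$. For SGD this probability is at most $Ce^{-cn\delta^2}$. When the second-moment buffer is a running mean, the lower bound is sharp up to constants in the exponent, and Gaussian moderate deviations hold for $\delta\ll\tau_n$. If also $\gamma>(1+\alpha)/2$ and the frequencies are rationally independent, we find the exact rate function at scale $\tau_n$. It is of Huber type and depends on the preconditioner.

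## 1. Introduction

The Polyak–Ruppert average $\overline x_n=n^{-1}\sum_{t\le n}x_t$ of SGD satisfies the central limit theorem (CLT)

$$\sqrt n\,(\overline x_n-x^*)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad \Sigma=H^{-1}SH^{-1},\tag{1}$$

where $H$ and $S$ are the Hessian and the gradient covariance at the minimizer $x^*$ [3]. An and Huo [1] obtain the same limit for SA-Adam, conditionally on bounded gradients, confinement and a fourth-moment bound. They conclude that momentum and preconditioning are asymptotically invisible.

A CLT concerns fixed confidence levels. High-confidence statements need the probability of an error $\delta\gg n^{-1/2}$. For SGD with bounded noise on a smooth, strongly convex objective, that probability keeps its Gaussian exponent for all $\delta\to0$. We show that invisibility does not extend this far. If the third derivative is nonzero along a non-resonant mode and the second-moment buffer is a running mean, SA-Adam satisfies

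$$-\log\mathbb P(|\overline x_n-x^*|>\delta_n)\asymp n\,\delta_n\min\{\delta_n,\tau_n\},\qquad n^{-1/2}\ll\delta_n\le\delta_0.\tag{2}$$

Here $\tau_n\asymp n^{\alpha-\gamma}$ is the time-scale ratio that the analysis in [1] requires to vanish. The Gaussian zone is therefore of order $n^{1/2+\alpha-\gamma}$ standard errors wide. This exponent can be arbitrarily close to zero for admissible schedules.

**The role of resonance.** Informally, slow momentum turns the iterate into a weakly damped oscillator. Noise with an oscillating mean of size $\sqrt{\tau_n}A$ sustains an amplitude $A$, at a cost of about $n\tau_nA^2$ in log-probability. The linear oscillation cancels in the average. In an asymmetric well, however, its center shifts by about $A^2$. An error $\delta$ thus costs $n\tau_n\delta$, which is below the Gaussian cost $n\delta^2$ once $\delta\gg\tau_n$.

### 1.1 Contributions

Items (i)–(iii) assume a smooth, strongly convex objective and bounded noise with $S\succ0$. The second-moment gain is $c_2/t$, so $c_2=1$ gives the running mean.

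(i) *A tail lower bound for every admissible tuning* (Theorem 2). If the third derivative is nonzero along a non-resonant mode, an error larger than $\delta\in[\tau_n,\delta_0]$ has probability at least $e^{-Cn\tau_n\delta}$. At a small fixed accuracy, averaged SA-Adam is then not exponentially consistent, although averaged SGD is.

(ii) *The matching Gaussian zone* (Theorem 1). For $c_2=1$ we prove the other half of (2), and a moderate deviation principle with the sandwich rate for $n^{-1/2}\ll\delta_n\ll\tau_n$.

(iii) *The exact transition* (Theorem 3). For $c_2=1$, $\gamma>(1+\alpha)/2$ and rationally independent frequencies, $(\overline x_n-x^*)/\tau_n$ satisfies a large deviation principle with an explicit rate. The formula can fail whenever $\gamma<(1+\alpha)/2$ (Proposition 3).

(iv) *A confinement obstruction* (Proposition 1). Strong convexity and an almost sure gradient bound, both assumed in [1, Theorem 3], are incompatible when the noise is uniformly nondegenerate. We therefore assume nothing about the trajectory. We recover (1) in our setting.

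### 1.2 Related Work

*Averaging with momentum or preconditioning.* The closest work is [1], which builds on [2]. Other CLTs cover averaged momentum SGD [4, 5] and averaged Adam [6]. Suvorikova et al. [7] determine, for constant momentum on quadratics, how long a run must be before its center and covariance agree with (1). These results concern the $n^{-1/2}$ scale.

*Tails of stochastic approximation.* Concentration bounds for averages appear in [8, 9, 10], and moderate deviations for recursive algorithms in [11]. Banman et al. [12] show that covariate shift can destabilize momentum through parametric resonance. Our data may be i.i.d., and resonance occurs as a rare event in a convergent algorithm. We know of no earlier tail lower bound or deviation principle for an averaged momentum method with $\rho_t/\eta_t\to0$.

*Borrowed ideas.* Energies with a position–velocity cross term are standard for the heavy ball [13, 1]. The slow fluctuation of the center of an underdamped asymmetric oscillator is known in physics [14]. So are condensation transitions for time averages [15]. Affine pieces occur in the rate functions of Gaussian quadratic forms [16]. We also use Lyapunov's periodic orbits, Birkhoff's normal form [17] and the change-of-measure method [18].

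**Outline.** Section 2 gives the model and Section 3 the oscillator framework. Section 4 treats the Gaussian zone. Section 5 contains the lower bound and the exact rate. The longer proofs are in Appendices A–C.

## 2. Setup and Assumptions

Translate so that $x^*=0$ and $F(0)=0$, where $F:\mathbb R^d\to\mathbb R$ is the objective. The starting point $x_1$ is deterministic, and the observed gradient is $g_t=\nabla F(x_t)+\xi_t$. Positive constants $c,C$ may depend on the problem and the tuning, but not on $t$, $n$ or $\delta$.

### 2.1 Assumptions

**Assumption 1 (Objective).** $F$ is strongly convex, $\nabla F$ is Lipschitz, and $F$ is $C^\infty$ near $0$.

Write $H=\nabla^2F(0)$, $T=\nabla^3F(0)$ and $r(x)=\nabla F(x)-Hx$. Then $|r(x)|\le C|x|^2$ and $r(x)=\frac12T[x,x]+O(|x|^3)$.

**Assumption 2 (Noise).** The $\xi_t$ are martingale differences for a filtration $(\mathcal F_t)$, with $|\xi_t|\le B$ and $\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]=S(x_t)$. The map $S(\cdot)$ is continuous at $0$, and $S:=S(0)\succ0$.

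Both assumptions are in force everywhere except in Proposition 1. They cover ridge-penalized logistic regression with bounded covariates and $S\succ0$, an instance of the coupled weight decay in [1].

### 2.2 The SA-Adam Recursion and Its Modes

Fix $1/2<\alpha<\gamma<1$, $c_2\in(0,1]$ and $\eta_0,c_1,\epsilon>0$. Let $\rho_t=c_1(t+t_0)^{-\gamma}$, with $t_0\ge0$ chosen so that $\rho_1<1$. With squares taken coordinatewise, the algorithm of [1] is

$$\begin{aligned}m_t&=(1-\rho_t)m_{t-1}+\rho_tg_t,& v_t&=(1-c_2/t)v_{t-1}+(c_2/t)(g_t^2+\epsilon\mathbf 1),\\ P_t&=\mathrm{Diag}(\hat v_{t-1})^{-1/2},& x_{t+1}&=x_t-\eta_tP_tm_t.\end{aligned}\tag{3}$$

Here $m_0=0$ and $\hat v_0=v_0=\epsilon\mathbf 1$. Both bias corrections are included, through

$$\hat v_t=\frac{v_t}{1-\prod_{j\le t}(1-c_2/j)},\qquad \eta_t=\frac{\eta_0t^{-\alpha}}{1-\prod_{j\le t}(1-\rho_j)}.$$

Put $\tau_t=\rho_t/\eta_t$, $s_t=\sqrt{\tau_t}$ and $h_t=\sqrt{\eta_t\rho_t}$, so that $\rho_t=h_ts_t$ and $\eta_t=h_t/s_t$. Each of these sequences has consecutive ratios $1+O(1/t)$. Moreover,

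$$h_t^2\ll t^{-1}\ll\rho_t\ll h_t\ll\eta_t\ll t^{-1/2}\ll\tau_t\ll1,\tag{4}$$

with a power of $t$ in every gap.

For $t\ge2$,

$$\hat v_t=(1-w_t)\hat v_{t-1}+w_t(g_t^2+\epsilon\mathbf 1)\tag{5}$$

with deterministic $w_t\in[c_2/t,1/t]$. Hence $\hat v_t\ge\epsilon\mathbf 1$, the sequence $t\hat v_t$ is nondecreasing, and

$$P_t\preceq CI,\qquad P_{t+1}\preceq(1+C/t)P_t,\qquad\|P_{t+1}-P_t\|\le C(1+|g_t|^2)/t.\tag{6}$$

Let $v_*=\mathrm{diag}(S)+\epsilon\mathbf 1$ and $P_*=\mathrm{Diag}(v_*)^{-1/2}$. Define the *frequencies* $\omega_i>0$, the *modes* $e_i$ and the *shifts* $b_i$ by

$$P_*He_i=\omega_i^2e_i,\quad e_i^\top He_j=\delta_{ij},\quad\sigma_i^2=\omega_i^2\,e_i^\top Se_i,\quad b_i=-\sigma_i^2H^{-1}T[e_i,e_i].\tag{7}$$

**Assumption 3 (A Skewed Non-resonant Mode).** For some $i$, $T[e_i,e_i]\ne0$ and no $\omega_j$ with $j\neq i$ is an integer multiple of $\omega_i$.

We impose this only where stated. The arithmetic condition holds for the largest frequency whenever it is simple. For $d=1$ the assumption reads $F'''(x^*)\ne0$.

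## 3. The Oscillator Framework

Set $p_1=0$, $p_{t+1}=-m_t/s_t$ and $z_t=(x_t,p_t)$. Then $z_t$ and $P_t$ are predictable, and

$$p_{t+1}=(1-\tilde\rho_t)p_t-h_t\big(\nabla F(x_t)+\xi_t\big),\qquad x_{t+1}=x_t+h_tP_tp_{t+1},\tag{8}$$

where $\tilde\rho_t=\rho_t+O(1/t)$. Write $|p|_P^2=p^\top Pp$, and define the energy

$$E_t=F(x_t)+\tfrac12|p_t|_{P_t}^2.$$

We shall *tilt* the noise as follows. If $\vartheta_t$ is predictable and $|\vartheta_t\cdot\xi_t|\le\frac12$, then $\prod_{t\le n}(1+\vartheta_t\cdot\xi_t)$ is the density of a probability $\mathbb Q$ on $\mathcal F_n$. Under $\mathbb Q$, the conditional mean of $\xi_t$ is $\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]\,\vartheta_t$.

### 3.1 A Confinement Obstruction

The first result explains why we bound the noise rather than the gradients.

**Proposition 1 (No almost sure gradient bound).** *Let $F$ be differentiable, strongly convex, and $C^2$ near its minimizer. Let $\xi_t$ be martingale differences whose conditional covariances are bounded below by $cI$. Then there is no constant $G$ such that (3) satisfies $\sup_t|g_t|\le G$ almost surely.*

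*Proof.* Suppose there is. Then $\nabla F(x_t)$, $\xi_t$, $x_t$, $m_t$ and $P_t^{-1}$ are bounded, and $|\nabla F(x_t)|\le C|x_t|$.

Let $\ell=\lceil1/h_t\rceil$. For $j<\ell$ we have $|m_{t+j}-m_t|\le Cs_t$. For large $t$ it follows that

$$C|m_t|\ge m_t\cdot(x_t-x_{t+\ell})=\sum_{j<\ell}\eta_{t+j}\,m_t^\top P_{t+j}m_{t+j}\ge cs_t^{-1}|m_t|^2-C|m_t|.$$

Thus $p_t$ is bounded too. From some time $t_1$ on, we may therefore tilt the noise to have conditional mean $-2s_tp_t$. This reverses the friction: $p_{t+1}$ has conditional mean $(1+\rho_t+O(1/t))p_t-h_t\nabla F(x_t)$.

Let $V_t=E_t-\frac12s_tx_t\cdot p_t$, which is comparable to $|z_t|^2$ for large $t$. Convexity of $F$ and (6) give

$$(1+C/t)V_{t+1}\ge F(x_t)+h_t\nabla F(x_t)^\top P_tp_{t+1}+\tfrac{1-\rho_t}2|p_{t+1}|_{P_t}^2-\tfrac{s_t}2x_t\cdot p_{t+1}.$$

The right side is convex in $p_{t+1}$. By Jensen's inequality, its conditional $\mathbb Q$-mean is at least

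$$V_t+\tfrac12\rho_t\big(|p_t|_{P_t}^2+x_t\cdot\nabla F(x_t)\big)-o(\rho_t)|z_t|^2.$$

For $t_1$ large, this gives $\mathbb E_{\mathbb Q}V_{t+1}\ge(1+c\rho_t)\mathbb E_{\mathbb Q}V_t$. Nondegeneracy of the noise gives $\mathbb EV_{t_1}>0$. Hence $\mathbb E_{\mathbb Q}V_t\to\infty$, although $V_t$ is bounded. ∎

### 3.2 Exponential Energy Bounds

Two statistics take the place of confinement:

$$U_n=1+\max_{t\le n+1}E_t/\eta_t,\qquad D_n=\sum_{t\le n}\tau_tE_t.$$

**Proposition 2 (Energy bounds).** *For every $c_2\in(0,1]$:*

*(a) $E_t\le C/\tau_t$ and $\|P_t^{-1}\|\le C/s_t$ almost surely.*

*(b) $\mathbb EE_t\le C\eta_t$, and for all $u>0$,*

$$\mathbb P(U_n>u)\le Cne^{-cu},\qquad\mathbb P(D_n>u)\le e^{Cn\rho_n-cu}.\tag{9}$$

*(c) $\hat v_t\to v_*$ in probability.*

The proof is in Appendix A. These bounds control the averaged gradient.

**Lemma 1 (Averaged gradient).** *Almost surely, $|\sum_{t\le n}g_t|\le C\|\hat v_n\|_\infty^{1/4}(U_n/\rho_n)^{1/2}$. Consequently, for each $K$ there is $c_K>0$ with*

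$$\mathbb P\big(|\overline g_n|>\delta,\ \|\hat v_n\|_\infty\le K\big)\le Cn\exp(-c_Kn^2\rho_n\delta^2).\tag{10}$$

*Proof.* As in [1, Appendix B], summation by parts gives

$$\sum_{t\le n}g_t=\frac{m_n}{\rho_n}+\sum_{t<n}\Big(\frac1{\rho_t}-\frac1{\rho_{t+1}}\Big)m_t+\sum_{t<n}m_t.$$

We have $|m_t|^2\le2\tau_t\|\hat v_t\|_\infty^{1/2}E_{t+1}$ and $\hat v_t\le(n/t)\hat v_n$. Therefore

$$|m_t|/\rho_t\le C\|\hat v_n\|_\infty^{1/4}(U_n/\rho_n)^{1/2}(t/n)^{\gamma/2-1/4}.$$

This bounds the first two terms, since $\gamma>1/2$.

For the third, write $m_t=\Gamma_t(x_t-x_{t+1})$ with $\Gamma_t=(\eta_tP_t)^{-1}$. The diagonal entries of $\Gamma_t$ are at most $C/h_t$. They are nondecreasing after a deterministic time, because $t\hat v_t$ is nondecreasing and $\alpha>1/2$. Sum by parts, insert $|x_t|\le C\sqrt{U_n\eta_t}$, and sum by parts again:

$$\Big|\sum_{t<n}m_t\Big|\le C\sqrt{U_n}\Big(\rho_n^{-1/2}+\sum_{t\le n}t^{-1}\rho_t^{-1/2}\Big)\le C(U_n/\rho_n)^{1/2}.$$

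Now (10) follows from (9). ∎

## 4. The Gaussian Zone

We start from the identity of [1, Proposition 1],

$$H\overline x_n=-\overline\xi_n-\overline r_n+\overline g_n,\qquad\overline r_n=\frac1n\sum_{t\le n}r(x_t).\tag{11}$$

We also use the conditional cumulant function. For bounded $\vartheta$,

$$\Lambda_t(\vartheta):=\log\mathbb E[e^{\vartheta\cdot\xi_t}\mid\mathcal F_{t-1}]=\tfrac12\vartheta^\top S(x_t)\vartheta+O(|\vartheta|^3).$$

**Theorem 1 (Invisibility below $\tau_n$).** *Let Assumptions 1–2 hold.*

*(i) For every $c_2\in(0,1]$, the CLT (1) holds.*

*(ii) If $c_2=1$, then for all $n$ and $0<\delta\le1$,*

$$\mathbb P(|\overline x_n|>\delta)\le C\exp\big(-cn\delta\min\{\delta,\tau_n\}\big).$$

*(iii) If $c_2=1$ and $n^{-1/2}\ll\delta_n\ll\tau_n$, then $\overline x_n/\delta_n$ satisfies the large deviation principle with speed $n\delta_n^2$ and rate $\frac12y^\top\Sigma^{-1}y$.*

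*Proof.* (i) Proposition 2 and Lemma 1 show that $\overline r_n$ and $\overline g_n$ are $o_{\mathbb P}(n^{-1/2})$, and that $S(x_t)\to S$ in $L^1$. Apply the martingale CLT in (11).

(ii) We have $n^{-1}\sum_{t\le n}|x_t|^2\le CD_n/(n\tau_n)$. On $\{D_n\le cn\tau_n\delta\}$ this gives $|H^{-1}\overline r_n|\le\delta/2$. Since $c_2=1$, it also gives $\|\hat v_n\|_\infty\le C$. By (9)–(11),

$$\mathbb P(|\overline x_n+H^{-1}\overline\xi_n|>\delta)\le Cne^{-cn^2\rho_n\delta^2}+e^{Cn\rho_n-cn\tau_n\delta}.\tag{12}$$

For $\delta\ge n^{-1/2}$ and large $n$, (4) lets us absorb the factors $n$ and $e^{Cn\rho_n}$. Azuma's inequality bounds $\overline\xi_n$. The remaining $n$ and $\delta$ are covered by enlarging $C$.

(iii) By (12), $\overline x_n/\delta_n$ and $-H^{-1}\overline\xi_n/\delta_n$ are exponentially equivalent at speed $n\delta_n^2$. From the first $t$ with $\sum_{j\le t}|x_j|^2>n\delta_n$, replace the $\xi_t$ by independent $\mathcal N(0,S)$ vectors, and call the new sequence $\xi'_t$. By (9), a replacement before time $n+1$ has superexponentially small probability.

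For every $\varepsilon>0$ we have $\|S(x)-S\|\le\varepsilon+C_\varepsilon|x|^2$. The conditional cumulants of $\xi_t'$ at $\delta_n\lambda$ therefore sum to $n\delta_n^2(\frac12\lambda^\top S\lambda+o(1))$, with a deterministic bound on the error. The exponential martingale has mean one, so $\log\mathbb E\exp(\delta_n\lambda\cdot\sum_{t\le n}\xi_t')$ has the same expansion. The Gärtner–Ellis theorem and exponential equivalence [18, Theorems 2.3.6 and 4.2.13] finish the proof. ∎

**Remark 1 (The SGD benchmark).** For $x_{t+1}=x_t-\eta_tg_t$, Lemma 3 in Appendix A applies to $W_t=|x_t|^2/\eta_t$ with $q_t=c\eta_t$. Also $\sum g_t=\sum(x_t-x_{t+1})/\eta_t$. The argument above then gives (12) with $(\rho_n,\tau_n)$ replaced by $(\eta_n,1)$. Averaged SGD thus has tails at most $Ce^{-cn\delta^2}$ for $\delta\le1$, and satisfies (iii) for all $n^{-1/2}\ll\delta_n\ll1$.

## 5. The Main Theorem and the Critical Scale

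### 5.1 Steering the Trajectory

The next lemma gives the cost of following a forced oscillation $X_t$ during the last $\ell$ steps. The reference oscillation must depend on the current preconditioner, because the oscillation itself changes $P_t$.

**Lemma 2 (Steering).** *Fix $K\ge1$, $\iota>0$, a torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{d'}$, and a closed ball $\mathcal U$ of positive definite diagonal matrices centered at $P_*$. There is $A_0>0$ with the following property. Let $\ell=\ell_n$, $k=n-\ell$ and $A=A_n$ satisfy, for large $n$,*

$$k\ge n/K,\qquad\ell\rho_n\ge n^\iota,\qquad s_n\le A\le A_0,\qquad\ell A^2\gtrsim n\tau_n.$$

*For $k\le t\le n+1$, let $X_t,u_t:\mathbb T\times\mathcal U\to\mathbb R^d$ and $\nu_t:\mathcal U\to\mathbb R^{d'}$ be deterministic continuous maps, which may depend on $n$. Write $\partial=\nu_t\cdot\nabla_\phi$ and $\Pi_t=P^{-1}\partial X_t$. Suppose that*

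- *(S1) $\|X_k\|_{C^1}\le K\tau_n$ and $\|X_t\|_{C^3}+\ell\|X_{t+1}-X_t\|_{C^1}\le KA$;*
- *(S2) $\|\nu_t\|_{C^1}+\ell\|\nu_{t+1}-\nu_t\|_\infty\le K$ and $\|u_t\|_\infty\le Ks_nA$;*
- *(S3) $\|\partial\Pi_t+s_t\Pi_t+\nabla F(X_t)+u_t\|_\infty\le K\tau_nA$.*

*Set $\phi_k=0$ and $\phi_{t+1}=\phi_t+h_t\nu_t(P_t)$, and evaluate all maps at $(\phi_t,P_t)$. Then there are events $G_n$ on which $P_t\in\mathcal U$ and $|x_t-X_t|=o(s_n)$ for $k\le t\le n+1$, and*

$$H\sum_{t\le n}x_t=-\sum_{t=k}^n\big(u_t+r(X_t)\big)+o(\ell A^2).\tag{13}$$

*These events satisfy*

$$-\log\mathbb P(G_n)\le\sup_{G_n}\frac12\sum_{t=k}^nu_t^\top S(x_t)^{-1}u_t+o(\ell\tau_nA^2)\le C\ell\tau_nA^2.\tag{14}$$

*If $A\to0$, then also $\max_{k\le t\le n+1}\|P_t-P_*\|=o(1)$ on $G_n$. All errors are uniform on $G_n$.*

The proof is in Appendix B. To evaluate the sums we use one more observation. Fix $j\in\mathbb Z^{d'}$ with $|j\cdot\nu_t|\ge c$, and let $\beta_t$ be bounded with increments $O(1/\ell)$. Then on $G_n$,

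$$\sum_{t=k}^n\beta_te^{\mathrm ij\cdot\phi_t}=O(1/h_n)=o(\ell).\tag{15}$$

Indeed, $e^{\mathrm ij\cdot\phi_t}$ equals its own forward difference times $(e^{\mathrm ih_tj\cdot\nu_t}-1)^{-1}$. That factor is $O(1/h_n)$ and has increments $O(1/(\ell h_n))$, so summation by parts applies.

### 5.2 Main Theorem

**Theorem 2 (Momentum is visible above $\tau_n$).** *Let Assumptions 1–3 hold, and take any tuning from Section 2.2. There are $C,\delta_0,n_0>0$ such that*

$$\mathbb P(|\overline x_n|>\delta)\ge\exp(-Cn\tau_n\delta)\qquad\text{for }n\ge n_0\text{ and }\tau_n\le\delta\le\delta_0.$$

*Proof. Step 1: periodic orbits.* This is Lyapunov's classical construction, with $P$ as a parameter. Let $i$ be as in Assumption 3. We seek $\nu$ and an even $2\pi$-periodic function $Y$, whose coefficient on $e_i\cos\phi$ is $1$, such that

$$\nu^2Y''+P\int_0^1\nabla^2F(\theta aY)\,Y\,d\theta=0.$$

For small $a$, the left side is a smooth map of $(Y,\nu,a,P)$, from even $C^4$ functions to even $C^2$ functions. At $(a,P)=(0,P_*)$, a solution is $(e_i\cos\phi,\omega_i)$. The derivative in $(Y,\nu)$ there is

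$$(Z,\dot\nu)\mapsto\omega_i^2Z''+P_*HZ-2\omega_i\dot\nu\,e_i\cos\phi.$$

Its $Z$-part multiplies $e_j\cos q\phi$ by $\omega_j^2-q^2\omega_i^2$, which vanishes only for $(j,q)=(i,1)$. The normalization excludes that direction from $Z$, and $\dot\nu$ supplies it in the range. By the Fredholm alternative the derivative is invertible.

The implicit function theorem gives $Y(\phi;a,P)$ and $\nu(a,P)$, smooth in $(a,P)$ near $(0,P_*)$, with

$$\nu^2(aY)''+P\nabla F(aY)=0.$$

Given $\varepsilon>0$, shrink $\mathcal U$ and the range of $a$ so that $\|Y-e_i\cos\|_{C^1}\le\varepsilon$ and $\nu\ge\omega_i/2$.

*Step 2: steering.* Take $\ell=\lfloor n/2\rfloor$ and $a_t=A(t-k)/\ell$, and set

$$X_t=a_tY(\phi;a_t,P),\qquad\nu_t=\nu(a_t,P),\qquad u_t=-s_t\Pi_t.\tag{16}$$

Conditions (S1) and (S2) hold with $K$ independent of $A$. The left side of (S3) is zero. On $G_n$, (15) gives

$$\sum_{t=k}^n r(X_t)=\tfrac12\sum_{t=k}^n a_t^2\big(T[e_i,e_i]\cos^2\phi_t+O(\varepsilon+A)\big)=\ell A^2\big(\tfrac1{12}T[e_i,e_i]+O(\varepsilon+A)+o(1)\big).$$

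Also $|\sum u_t|\le C\ell s_nA$. Fix $\varepsilon$ and $A_0$ small. Whenever $s_n/A$ is below a small constant, (13) yields

$$|\overline x_n|\ge c\,\ell A^2/n\quad\text{on }G_n.\tag{17}$$

*Step 3: the amplitude.* Put $A^2=M\delta$ and $\delta_0=A_0^2/M$, so that $s_n/A\le M^{-1/2}$. For $M$ large, (17) gives $|\overline x_n|>\delta$ on $G_n$, and (14) gives $\mathbb P(G_n)\ge e^{-Cn\tau_n\delta}$. This holds eventually along every sequence $\delta_n\in[\tau_n,\delta_0]$, with the same $C$. It therefore holds uniformly. ∎

**Corollary 1 (The threshold).** *Under Assumptions 1–3 with $c_2=1$, relation (2) holds. In particular, for fixed $\delta\in(0,\delta_0]$,*

$$\mathbb P(|\overline x_n-x^*|>\delta)=\exp\big(-\Theta(n^{1+\alpha-\gamma})\big).$$

*Proof.* Take $\delta_0\le1$. Theorem 1(ii) gives one direction. For the other, pass to a subsequence on which $\delta_n/\tau_n$ converges in $[0,\infty]$. If the limit is zero, use Theorem 1(iii). Otherwise use Theorem 2 at $\max\{\delta_n,\tau_n\}$. ∎

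### 5.3 The Exact Rate at the Critical Scale

**Theorem 3 (Large deviations at scale $\tau_n$).** *Let Assumptions 1–2 hold, with $c_2=1$ and $\gamma>(1+\alpha)/2$. Suppose that $\omega_1,\dots,\omega_d$ are linearly independent over the rationals. Then $\overline x_n/\tau_n$ satisfies the large deviation principle with speed $n\tau_n^2$ and good rate function*

$$\mathcal I(y)=\min_{\beta\in[0,\infty)^d}\Big\{\tfrac12\Big|y-\sum_i\beta_ib_i\Big|_{\Sigma^{-1}}^2+\sum_i\beta_i\Big\}=\max_{\lambda:\ \lambda\cdot b_i\le1\ \forall i}\Big\{\lambda\cdot y-\tfrac12\lambda^\top\Sigma\lambda\Big\}.\tag{18}$$

The two expressions agree by quadratic programming duality. The proof is in Appendix C. In the first expression, exciting mode $i$ at cost $\beta_i$ shifts the average by $\beta_ib_i$, and the sample mean of the noise supplies the rest. The second shows that $\mathcal I$ equals the sandwich rate exactly on the polyhedron $\{y:b_i^\top\Sigma^{-1}y\le1\ \forall i\}$, and is smaller outside it.

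**Remark 2 (Dimension one).** Let $F'''(x^*)\neq0$ and $y_c=-\sqrt{S+\epsilon}/F'''(x^*)$. Then (18) is the one-sided Huber function

$$\mathcal I(y)=\frac1{2\Sigma}\begin{cases}y^2,&y/y_c\le1,\\2yy_c-y_c^2,&y/y_c\ge1.\end{cases}$$

The preconditioner, which is absent from (1), determines where the Gaussian tail ends. A concrete example is the loss $\log(1+e^x)-\zeta x+x^2/2$ with i.i.d. Bernoulli data $\zeta$ of mean other than $0$, $\frac12$ or $1$.

The restriction on $\gamma$ makes the relevant oscillations small. When $\gamma<(1+\alpha)/2$, short bursts of fixed amplitude compete, and local data no longer give a valid tail bound.

**Proposition 3 (The restriction on $\gamma$ is needed).** *Let $d=1$, let $F$ satisfy Assumption 1 with $F'''(0)\ne0$, and let $\alpha<\gamma<(1+\alpha)/2$. For every $\varepsilon'>0$ there is noise satisfying Assumption 2, with $S(x)=1$ near $0$, such that*

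$$\mathbb P(|\overline x_n|>\tau_n)\ge e^{-\varepsilon'n\tau_n^2}\quad\text{for all large }n.$$

*In particular, the conclusion of Theorem 3 fails for such noise when $\varepsilon'$ is small.*

*Proof.* Let $\xi_t=\varsigma(x_t)\zeta_t$ with independent random signs $\zeta_t$. Take $\varsigma$ smooth, with values in $[1,1/\varepsilon]$, equal to $1$ near $0$ and to $1/\varepsilon$ for $|x|\ge\varepsilon$.

Use (16) with $A=A_0$ and $\ell=\lceil Mn\tau_n\rceil$. Lemma 2 applies because $\ell\rho_n\asymp n^{1+\alpha-2\gamma}$. Since $\ell=o(n)$ and $S(x)\ge1$, Remark 3 in Appendix B lets us choose $A_0$ independently of $\varsigma$. By (17), $|\overline x_n|>\tau_n$ on $G_n$ for some $M$ independent of $\varsigma$. By (14),

$$-\log\mathbb P(G_n)\le C\tau_n\big(\varepsilon^2\ell+\#\{t:|X_t|\le2\varepsilon\}+o(\ell)\big).$$

If $|X_t|\le2\varepsilon$, then $a_t\le\sqrt\varepsilon$ or $|Y(\phi_t;a_t,P_t)|\le2\sqrt\varepsilon$. The first case covers $O(\sqrt\varepsilon\,\ell)$ indices. So does the second: $Y$ is $C^1$-close to a cosine, so the sequence crosses zero $O(\ell h_n)$ times, monotonically and in steps of order $h_n$. The total is at most $C\sqrt\varepsilon\,n\tau_n^2$, with $C$ independent of $\varepsilon$.

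Finally, $\inf_{|y|\ge1}\mathcal I(y)$ is positive and does not depend on $\varsigma$. ∎

## 6. Conclusion

For an objective with a skewed non-resonant mode, the equivalence of averaged SA-Adam and averaged SGD cannot be extended past errors of order $\rho_n/\eta_n$. With a running-mean second moment it holds at every smaller scale. We have not proved the matching upper bound for $c_2<1$. We have also not identified the exact rate for resonant frequencies or for $\gamma\le(1+\alpha)/2$.

## Appendix A. Lyapunov Construction for Proposition 2

### A.1 From Drift to Exponential Moments

**Lemma 3.** *Let $\chi_t$ be martingale differences bounded by $2B$, and let $q_t\in(0,1]$ be deterministic. Let $W_t\ge0$ and $\vartheta_t$ be predictable. Suppose that $W_k\le K$ and that, for $k\le t\le n$,*

$$W_{t+1}\le(1-q_t)W_t+\vartheta_t\cdot\chi_t+Kq_t,\qquad|\vartheta_t|^2\le Kq_tW_t.$$

*Put $\lambda=1/(4KB^2)$. Then $\mathbb Ee^{\lambda W_t}\le e^{2\lambda K}$ for $k\le t\le n+1$, and*

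$$\mathbb E\exp\Big(\frac\lambda2\sum_{t=k}^nq_tW_t\Big)\le\exp\Big(\lambda K+\lambda K\sum_{t=k}^nq_t\Big).$$

*Proof.* Hoeffding's lemma gives

$$\mathbb E[e^{\lambda W_{t+1}}\mid\mathcal F_{t-1}]\le e^{\lambda(1-q_t/2)W_t+\lambda Kq_t}.$$

The first claim follows by Jensen's inequality and induction. The second follows because $\exp\{\lambda W_t+\lambda\sum_{k\le j<t}q_j(W_j/2-K)\}$ is a supermartingale. ∎

### A.2 The One-Step Inequality

On any fixed time interval all variables have deterministic bounds, so we may take $t$ large. Drop the index $t$, and mark time $t+1$ by a superscript $+$. We use $|x|^2+|\nabla F|^2\le CF$, $x\cdot\nabla F\ge F$, and

$$|p^+|_P^2\le C|p|_P^2+Ch^2(1+F).$$

Smoothness and completion of the square give

$$F(x^+)+\tfrac12|p^+|_P^2\le F+\tfrac12|p^++h\nabla F|_P^2+Ch^2|p^+|_P^2.$$

Here $p^++h\nabla F=(1-\tilde\rho)p-h\xi$. By (4) and (6),

$$E^+\le E-\tfrac34\rho|p|_P^2-h(1-\tilde\rho)\,\xi\cdot Pp+Ch^2(1+F).\tag{A.1}$$

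From $x^+\cdot p^+=x\cdot p^++h|p^+|_P^2$ we also get

$$x^+\cdot p^+\le x\cdot p+2\rho|x||p|-hF-h\,\xi\cdot x+Ch|p|_P^2+Ch^3(1+F).$$

Let $\pi=\lambda_{\min}(P)$, fix $c_0>0$ small, and suppose that

$$h/c_0\le\theta\le c_0\min\{s,\pi/s\}.\tag{A.2}$$

Then $\theta\le c_0\sqrt\pi$, so $V=E+\theta x\cdot p$ lies in $[E/2,2E]$. Moreover,

$$2\theta\rho|x||p|\le\tfrac18\rho|p|_P^2+Cc_0\theta hF,\qquad\theta h\le c_0\rho,\qquad h^2\le c_0\theta h.$$

Adding $\theta$ times the cross-term bound to (A.1) gives, pathwise,

$$E^++\theta x^+\cdot p^+\le V-\tfrac12\rho|p|_P^2-\tfrac12\theta hF-h\,\xi\cdot\big((1-\tilde\rho)Pp+\theta x\big)+Ch^2.\tag{A.3}$$

### A.3 Completion of the Proof

*Part (a).* Young's inequality in (A.1) gives $E^+\le(1+Ch^2)E+C\eta$. Since $\sum h_t^2<\infty$,

$$M_n:=1+\max_{t\le n}E_t\le Cn^{1-\alpha}.$$

By (5), $\lambda_{\min}(P_t)\ge cM_n^{-1/2}$ for $t\le n$. On $[n/2,n]$ use the constant

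$$\theta=c\min\{s_n,M_n^{-1/2}/s_n\}.$$

It depends on the path, which is allowed because (A.3) is pathwise. We have

$$\theta h_n\asymp\min\{\rho_n,\eta_nM_n^{-1/2}\}\ge cn^{-\max\{\gamma,(1+\alpha)/2\}}.$$

This exceeds $1/n$, and hence $h_n^2$, by a power of $n$. So (A.2) holds.

Young's inequality in (A.3) gives $V^+\le(1-c\theta h_n)V+C\eta_n$. Iterate over $[n/2,n]$. The initial value contributes $o(1)$, and

$$E_n\le1+C\eta_n/(\theta h_n)\le C/\tau_n+CM_n^{1/2}.$$

Taking maxima yields $M_n\le C/\tau_n+CM_n^{1/2}$. Thus $M_n\le C/\tau_n$, which proves (a).

*Part (b).* By (a), $\theta_t=c_0s_t$ satisfies (A.2) for large $t$. Set $W_t=(E_t+\theta_tx_t\cdot p_t)/\eta_t$. Updating $\theta_t$ and $\eta_t$ costs a factor $1+C/t=1+o(\rho_t)$. Hence (A.3) gives the hypotheses of Lemma 3, with $q_t=c\rho_t$ and

$$|\vartheta_t|^2\le Ch_t^2E_t/\eta_t^2\le C\rho_tW_t.$$

Since $\rho_tW_t\asymp\tau_tE_t$ and $\sum_{t\le n}\rho_t\le Cn\rho_n$, Markov's inequality and a union bound give (b).

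*Part (c).* The vector $g_t^2$ is the sum of $\mathrm{diag}\,S(x_t)$, a bounded martingale difference, and a term $O(|x_t|+|x_t|^2)$. In $L^1$, the first tends to $\mathrm{diag}\,S$ and the last to zero. In (5) we have $w_t\to0$ and $\sum w_t=\infty$, so (c) follows. ∎

## Appendix B. Proof of Lemma 2

*The tilt.* Put $y_t=(\tilde x_t,\tilde p_t)=(x_t-X_t,\,p_t-\Pi_t)$. Decrease $\iota$ so that $s_n\le n^{-\iota}$ and $\eta_n/\tau_n\le n^{-3\iota}$ for large $n$. Let $t^*$ be the first $t\ge k$ at which $|y_t|>s_nn^{-\iota/2}$, or at which $P_t$ lies outside the concentric ball with half the radius of $\mathcal U$. Before $t^*$ we have $|x_t|\le(K+1)A$ and $\|P_{t+1}-P_t\|\le C/n$.

Choose $A_0$ so small that, on $|x|\le(K+1)A_0$, the function $F$ is smooth and

$$S(x)\succeq S/2,\qquad\big\|\nabla F(x)^2+\mathrm{diag}(S(x)-S)\big\|_\infty\le\varepsilon_0.\tag{B.1}$$

Here $\varepsilon_0$ is small in terms of $\mathcal U$.

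Let $\kappa=MA$, with $M$ fixed below, and put $\varepsilon_n=s_nn^{-\iota}$. By Proposition 2 and (S1), with probability tending to one, $P_k=P_*+o(1)$ and $|y_k|\le C\varepsilon_n$. We work on this $\mathcal F_{k-1}$-event and do not tilt outside it. For $k\le t<t^*$, tilt by

$$\vartheta_t=S(x_t)^{-1}(u_t+\kappa\tilde p_t)=O(s_nA).$$

At other times take $\vartheta_t=0$. Let $\chi_t$ be $\xi_t$ minus its conditional $\mathbb Q$-mean. During the tilt, $\xi_t=u_t+\kappa\tilde p_t+\chi_t$.

*The tracking error.* For $t<t^*$, Taylor's formula and (S1)–(S3) give

$$\begin{aligned}X_{t+1}-X_t&=h_tP_t\Pi_t+O(A/\ell),\\ \Pi_{t+1}-\Pi_t&=-\rho_t\Pi_t-h_t\big(\nabla F(X_t)+u_t\big)+O(A/\ell+h_t\tau_nA).\end{aligned}$$

Both errors are $O(h_tA\varepsilon_n)$. Also $h_t^2\le Ch_tA\varepsilon_n^2$, because $h_n/A\le\eta_n$. Subtracting from (8),

$$y_{t+1}-y_t=h_t\big(P_t\tilde p_t,\ -H\tilde x_t-\kappa\tilde p_t-\chi_t\big)+O(h_tA|y_t|)+O(h_tA\varepsilon_n).$$

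The first error contains the friction and $r(x_t)-r(X_t)$. Its constant does not depend on $M$ or $B$.

Define

$$V_t=\tfrac12\big(|\tilde x_t|_H^2+|\tilde p_t|_{P_t}^2+\kappa\,\tilde x_t\cdot\tilde p_t\big).$$

For small $\kappa$ this is comparable to $|y_t|^2$. Its derivative along $(P_t\tilde p,-H\tilde x-\kappa\tilde p)$ is exactly $-\kappa V_t$. Choose $M$ large enough to dominate the first error, and then $A_0$ so that $MA_0$ is small. Using $1/n=o(h_tA)$ and Young's inequality,

$$V_{t+1}\le(1-h_tA)V_t-h_t\nabla_{\tilde p}V_t\cdot\chi_t+Ch_tA\varepsilon_n^2.$$

Apply Lemma 3 under $\mathbb Q$ to $W_t=\varepsilon_n^{-2}V_t\mathbf 1\{t\le t^*\}$, with $q_t=h_tA$. Stopping because of $y_t$ requires $W_t\ge cn^\iota$. This has probability at most $Cne^{-cn^\iota}$.

*The preconditioner.* For $t\le t^*$, (5) writes $\hat v_{t-1}-v_*$ as a convex combination of $\hat v_{k-1}-v_*$ and the bounded vectors $g_j^2-\mathrm{diag}\,S$, $k\le j<t$. The latter have weights $O(1/n)$. By (B.1), their conditional $\mathbb Q$-means have size at most $\varepsilon_0+o(1)$.

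Azuma's inequality and a union bound give

$$\max_{k\le t\le t^*\wedge(n+1)}\|\hat v_{t-1}-v_*\|_\infty\le\varepsilon_0+o_{\mathbb Q}(1).$$

Hence $\mathbb Q(t^*\le n+1)\to0$. If $A\to0$, we may replace $\varepsilon_0$ by $o(1)$.

*The sums.* Suppose $t^*>n+1$. Then $\kappa\tilde p_t$ and $r(x_t)-r(X_t)$ are $o(s_nA)=o(A^2)$. Also $\sum_{t\le n}\chi_t=O_{\mathbb Q}(\sqrt n)$ and $\sum_{t<k}r(x_t)=O_{\mathbb Q}(n\eta_n)$, and both scales are $o(\ell A^2)$. Thus

$$\sum_{t\le n}\big(\xi_t+r(x_t)\big)=\sum_{t=k}^n\big(u_t+r(X_t)\big)+o_{\mathbb Q}(\ell A^2).$$

The conditional $\mathbb Q$-mean of $\log(1+\vartheta_t\cdot\xi_t)$ is $\frac12\vartheta_t^\top S(x_t)\vartheta_t+O(|\vartheta_t|^3)$. Its conditional variance is $O(\tau_nA^2)$. Since $\ell\tau_nA^2\gtrsim n\tau_n^2\gg\log n$, Chebyshev's inequality gives

$$\log\frac{d\mathbb Q}{d\mathbb P}=\frac12\sum_{t=k}^nu_t^\top S(x_t)^{-1}u_t+o_{\mathbb Q}(\ell\tau_nA^2).\tag{B.2}$$

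Choose events $G_n'$ with $\mathbb Q(G_n')\to1$ on which all these estimates hold with deterministic errors. On them, $d\mathbb Q/d\mathbb P\le e^{C\ell\tau_nA^2}$ and $\hat v_n$ is bounded. By (10),

$$\mathbb Q\Big(G_n',\ \Big|\sum_{t\le n}g_t\Big|>n^{-\iota/4}\ell A^2\Big)\le Cn\exp\big((C-cn^{\iota/2})\ell\tau_nA^2\big)\to0.$$

Remove this event from $G_n'$ to obtain $G_n$. Now (11) gives (13). Finally, (B.2) and $\mathbb Q(G_n)\to1$ give (14). ∎

**Remark 3.** Given $S$, the noise affects the choice of $A_0$ only through (B.1). If $\ell=o(n)$, the second condition there is unnecessary, because $P_t$ moves by $O(\ell/n)$ between $k$ and $t^*$.

## Appendix C. Detailed Proof of Theorem 3

Write $N=n\tau_n^2$. The frequencies are distinct, so $\omega_i$, $e_i$ and $\sigma_i$ extend smoothly to $P$ near $P_*$ through (7).

### C.1 The Lower Bound

Fix $y$, a minimizer $\beta$ in (18), and $\varepsilon\in(0,\frac12)$. Choose a Lipschitz function $\psi$ that vanishes on $[0,1-\varepsilon]$ and satisfies $\int_0^1\psi^2=1$. Put

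$$a_i=2\sigma_i(P_*)\sqrt{\beta_i},\qquad u_0=-(1-\varepsilon)^{-1}H\Big(y-\sum_i\beta_ib_i\Big).$$

We apply Lemma 2 with $d'=d$, $k=\lceil\varepsilon n\rceil$, $A=s_n$ and $\nu_t=\omega(P)$. With all modal quantities evaluated at $P$, define

$$X_t^{(1)}=s_n\psi(t/n)\sum_ia_ie_i\cos\phi_i,\qquad u_t=\tau_nu_0+s_ts_n\psi(t/n)\sum_i\frac{a_i\omega_i}{\sigma_i^2}Se_i\sin\phi_i.$$

Then $(P^{-1}\partial^2+H)X_t^{(1)}=0$. Next solve

$$(P^{-1}\partial^2+H)X_t^{(2)}=-\tfrac12T[X_t^{(1)},X_t^{(1)}]-s_tP^{-1}\partial X_t^{(1)}-u_t$$

one harmonic at a time.

The constant and quadratic terms have frequencies $0$ and $\omega_i\pm\omega_j$. For a small ball $\mathcal U$, these differ from every $\pm\omega_l$. The coefficient of $\sin\phi_i$ is a multiple of $\omega_i^{-1}He_i-\omega_i\sigma_i^{-2}Se_i$. It is orthogonal to $e_i$, which spans the kernel of the symmetric matrix $H-\omega_i^2P^{-1}$.

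So there is a trigonometric polynomial solution $X_t^{(2)}=O(\tau_n)$, linear in the right side and smooth in $P$. The sum $X_t=X_t^{(1)}+X_t^{(2)}$ satisfies (S1)–(S3), with residual $O(s_n^3)$ in (S3).

On $G_n$ we have $P_t\to P_*$ and $S(x_t)\to S$ uniformly, and (15) removes every nonconstant harmonic. Hence (13) gives

$$\overline x_n/\tau_n=-(1-\varepsilon)H^{-1}u_0-\tfrac14\sum_ia_i^2H^{-1}T[e_i,e_i]+o(1)=y+o(1).$$

Likewise, (14) gives

$$-\log\mathbb P(G_n)\le\frac{1-\varepsilon}2N\,u_0^\top S^{-1}u_0+\sum_{t\le n}\tau_t\tau_n\psi(t/n)^2\sum_i\beta_i+o(N)\le\frac{N\,\mathcal I(y)}{1-\varepsilon}+o(N).$$

Letting $\varepsilon\to0$ proves the lower bound for open sets.

### C.2 Localization

Fix $K$ and put $k=\lceil n/\log n\rceil$. Now let $G_n$ be the event that $U_n\le KN$, $D_n\le KN$, and

$$\Big|\frac1t\sum_{j\le t}\big(\xi_j^2-\mathrm{diag}\,S(x_j)\big)\Big|\le s_n\quad\text{for }k-1\le t\le n.$$

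By (9), Azuma's inequality and $n\rho_n=o(N)$, we have $\mathbb P(G_n^c)\le e^{-cKN}$ for large $n$, with $c$ independent of $K$. All estimates below are uniform on $G_n$ for fixed $K$.

The bound on $D_n$ gives

$$\tau_n\sum_{t\le n}E_t=O(N),\qquad\tau_n\sum_{t<k}E_t=O(N\tau_n/\tau_k)=o(N).$$

In particular $t^{-1}\sum_{j\le t}|x_j|^2\to0$ uniformly for $k-1\le t\le n$. Since $\hat v_t$ is a running mean, $P_t\to P_*$ uniformly on $[k,n+1]$.

Next, $N\eta_n\asymp n^{1+\alpha-2\gamma}$. The assumption on $\gamma$ therefore gives an $\iota>0$ with

$$|z_t|^2\le CKN\eta_t\le n^{-\iota}\quad\text{on }[k,n+1].\tag{C.1}$$

From now on, unmarked sums run over $k\le t\le n$.

Let $f_P(z)=(Pp,-\nabla F(x))$. Let $\Phi(z;P)$ be a polynomial in $z$ with no constant or linear term and with coefficients smooth in $P$. Write $\Phi_t=\Phi(z_t;P_t)$. By (6) and (8),

$$\Phi_{t+1}-\Phi_t=h_t\nabla\Phi\cdot f_{P_t}-\rho_t\,p_t\cdot\nabla_p\Phi-h_t\,\xi_t\cdot\nabla_p\Phi+O\big(|z_t|^2/t+h_t^2\big).\tag{C.2}$$

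### C.3 Averaging over the Phases

The energy of mode $i$ is

$$I_i(z;P)=\tfrac12(e_i^\top Hx)^2+\tfrac12\omega_i^2(e_i\cdot p)^2.$$

Write $I_i(z)$ for its value at $P_*$, and put $R_i=\tau_n\sum I_i(z_t)\ge0$.

For a quadratic form $q$, let $\langle q\rangle$ be its average over the $d$ phases of the linear flow $(P_*p,-Hx)$. The nonconstant harmonics of $q$ have nonzero frequencies $\pm\omega_i\pm\omega_j$. Hence $q-\langle q\rangle=\nabla\Phi\cdot(P_*p,-Hx)$ for some quadratic form $\Phi$.

Multiply (C.2) by $\tau_n/h_t$ and sum. Since $h_n=o(\tau_n)$,

$$\tau_n\sum(q-\langle q\rangle)(z_t)=\tau_n\sum\frac{\Phi_{t+1}-\Phi_t}{h_t}+\tau_n\sum\xi_t\cdot\nabla_p\Phi(z_t)+o(N).$$

By summation by parts and (C.1), the first term is $O(N\tau_n\eta_k/h_n)=o(N)$. In the second, the squared coefficients sum to $O(\tau_nN)$ on $G_n$. By Hoeffding's exponential supermartingale, the probability that $G_n$ holds and this term exceeds $\tau_n^{1/4}N$ in absolute value is at most $2e^{-c_KN/s_n}$.

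Remove these negligible events from $G_n$, for the finitely many forms used below. Each such $q$ may then be replaced by $\langle q\rangle$ in $\tau_n\sum q(z_t)$, with error $o(N)$. The averages we need are

$$\langle T[x,x]\rangle=\sum_iT[e_i,e_i]I_i,\qquad\langle p\cdot\nabla_pI_i\rangle=I_i,\qquad\langle\nabla_pI_i^\top S\,\nabla_pI_j\rangle=\delta_{ij}\sigma_i^2I_i.\tag{C.3}$$

Lemma 1 gives $\tau_n|\sum_{t\le n}g_t|=O(N/\sqrt{n\rho_n})=o(N)$. So (11) and (C.3) yield

$$N\,\frac{\overline x_n}{\tau_n}=-\tau_nH^{-1}\sum_{t\le n}\xi_t+\sum_i\frac{R_i}{2\sigma_i^2}\,b_i+o(N).\tag{C.4}$$

### C.4 Energy Balance for Each Mode

We use Birkhoff's theorem [17, Appendix 7]. Suppose the frequencies of a smooth Hamiltonian at an elliptic equilibrium satisfy no integer relation $j\cdot\omega=0$ with $0<|j|_1\le M+1$. Then there are canonical coordinates, tangent to the linear normal coordinates, in which the Hamiltonian is a polynomial in the actions up to $O(|z|^{M+2})$.

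Apply this to $F(x)+\frac12|p|_P^2$. The construction uses finitely many algebraic operations and divisions by $j\cdot\omega(P)$, so its coefficients are smooth on a small ball $\mathcal U$ around $P_*$. Multiplying the new actions by $\omega_i$ and truncating gives polynomials $J_i$ with

$$J_i(z;P)=I_i(z;P)+O(|z|^3),\qquad\nabla J_i\cdot f_P=O(|z|^{M+2}),$$

uniformly on $\mathcal U$. Choose $M$ so that $n^{-\iota M/2}=o(s_n)$. By (C.1), $h_t\nabla J_i\cdot f_{P_t}=o(\rho_t)|z_t|^2$.

Multiply (C.2) for $J_i$ by $\tau_n/\rho_t$ and sum. Using (C.3) and $\eta_n=o(\tau_n)$,

$$\sum\frac{\tau_n}{\rho_t}(J_{i,t+1}-J_{i,t})=-R_i-\sum\frac{\tau_n}{s_t}\,\xi_t\cdot\nabla_pJ_i+o(N).$$

Sum the left side by parts. The terminal term is at least $-C|z_{n+1}|^3/\eta_n=-o(N)$. The initial term is $O(N\tau_n/\tau_k)=o(N)$. The rest is $O(\tau_n\sum|z_t|^2/(t\rho_t))=o(N)$. Therefore

$$-\sum\frac{\tau_n}{s_t}\,\xi_t\cdot\nabla_pJ_i\ge R_i-o(N).\tag{C.5}$$

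### C.5 Combining the Pieces

Fix $\lambda$ with $\lambda\cdot b_i\le1$ for all $i$. For $1\le t\le n$, set

$$\vartheta_t=-\tau_nH^{-1}\lambda-\frac{\tau_n}{s_t}\sum_i\sigma_i^{-2}\nabla_pJ_i(z_t;P_t).$$

The second term is omitted unless $t\ge k$, $P_t\in\mathcal U$ and $|z_t|\le1$. Then $\vartheta_t$ is predictable and uniformly $o(1)$, and

$$\mathcal E_n=\exp\sum_{t\le n}\big(\vartheta_t\cdot\xi_t-\Lambda_t(\vartheta_t)\big)$$

has mean one.

On $G_n$ we have $\sum_{t\le n}|\vartheta_t|^2=O(N)$, and the indices $t<k$ contribute $o(N)$. In the sum of the $\Lambda_t(\vartheta_t)$ we may therefore drop those indices and the cubic terms. We may also replace $S(x_t)$ by $S$ and $\nabla_pJ_i$ by $\nabla_pI_i(z_t)$. The total error is $o(N)$.

The resulting cross term is a fixed linear function of $\tau_n^2\sum p_t/s_t$. By (8),

$$P_*p_t=(x_{t+1}-x_t)/h_t+o(|p_t|)+O(h_t).$$

By summation by parts, the first piece contributes $O(\tau_n^2/\rho_n)$. By Cauchy–Schwarz, the second contributes $o(N)$. The third contributes $O(N\eta_n)$. So the cross term is $o(N)$.

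Since $\tau_n^2/\tau_t\le(1+o(1))\tau_n$, (C.3) now gives

$$\sum_{t\le n}\Lambda_t(\vartheta_t)\le\frac N2\lambda^\top\Sigma\lambda+\sum_i\frac{R_i}{2\sigma_i^2}+o(N).$$

Combine this with (C.5). Then use (C.4), $R_i\ge0$ and $\lambda\cdot b_i\le1$. On $G_n$,

$$\begin{aligned}\log\mathcal E_n&\ge-\tau_n\lambda^\top H^{-1}\sum_{t\le n}\xi_t+\sum_i\frac{R_i}{2\sigma_i^2}-\frac N2\lambda^\top\Sigma\lambda-o(N)\\&\ge N\big(\lambda\cdot\overline x_n/\tau_n-\tfrac12\lambda^\top\Sigma\lambda-o(1)\big).\end{aligned}$$

Apply Markov's inequality to $\mathcal E_n$, and let $K\to\infty$ after $n\to\infty$. For every real $a$,

$$\limsup_{n\to\infty}N^{-1}\log\mathbb P(\lambda\cdot\overline x_n/\tau_n\ge a)\le-a+\tfrac12\lambda^\top\Sigma\lambda.$$

For each $y$, choose $\lambda$ attaining the maximum in (18), and take $a=\lambda\cdot y-\varepsilon$. A finite cover by the corresponding open half-spaces proves the upper bound on compact sets. Theorem 1(ii) gives exponential tightness, which extends it to closed sets. Finally, $\mathcal I$ is continuous, and it is coercive because $\lambda=0$ is interior to the constraint set. ∎
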